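# A short proof of a sharp bound on the Hausdorff distance between an efficient set and its discretization for two strictly convex quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider two strictly convex quadratic objectives on a compact convex subset of $\mathbb{R}^q$, $q\ge 2$, whose interior contains the efficient set. Ondes and Hunter proved that a sample of dispersion $t$ approximates the efficient set to within $O(\sqrt t)$ in Hausdorff distance, and to within $\sqrt{t\ell+t^2}$ for spherical level sets, where $\ell$ is the distance between the two minimizers. We give a short, elementary proof of one bound that contains both, $\sqrt{\kappa^*(t\ell+t^2)}$, where $\kappa^*$ is the larger condition number of the Hessians. For spherical level sets, and for a family of ellipsoidal ones with any prescribed $\kappa^*$, this is the least upper bound provided that the feasible set contains a certain lens, as it does for all small $t$. The proviso cannot simply be dropped. The argument also improves the rate in the objective space from $O(\sqrt t)$ to $O(t)$.

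**Keywords** multi-objective optimization · convex quadratic · dispersion · Hausdorff distance

## 1 Introduction

We seek a simple explanation of how far the efficient set of a bi-objective quadratic problem can move when the feasible set is replaced by a finite sample. The problem is

$$\text{minimize}\quad f(x)=(f_1(x),f_2(x))\quad\text{s.t.}\quad x\in\mathcal X, \tag{Q}$$

with strictly convex quadratics $f_1,f_2$ and a compact convex set $\mathcal X\subset\mathbb R^q$. Write $\mathcal E$ for its efficient set and $\mathcal P=f(\mathcal E)$ for its Pareto set.

A sample is a set $\mathcal X_m\subset\mathcal X$ of $m\ge1$ points. It defines the finite problem

$$\text{minimize}\quad f(x)\quad\text{s.t.}\quad x\in\mathcal X_m, \tag{$Q_m$}$$

with efficient set $\mathcal E_m$ and Pareto set $\mathcal P_m=f(\mathcal E_m)$. The *dispersion* of the sample is

$$\max_{x\in\mathcal X}\ \min_{y\in\mathcal X_m}\|x-y\|.$$

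### 1.1 Problem Statement

Given $t>0$, bound the Hausdorff distances $\mathbb H(\mathcal E,\mathcal E_m)$ and $\mathbb H(\mathcal P,\mathcal P_m)$ uniformly over samples of dispersion $t$, and decide whether the first bound can be lowered.

### 1.2 Related Literature and Contributions

The theorem reproved here is due to Ondes and Hunter [3, Theorem 1]; the spherical case was announced in [2]. Their proof decomposes the region not dominated by certain sample points into ellipsoids and intersections of ellipsoids. It then encloses each intersection in a ball by way of a Chebyshev center problem. For ellipsoidal level sets it also uses a semidefinite relaxation and a series of tangent and curvature estimates. The distance from $\mathcal E$ to $\mathcal E_m$ is taken from [5]. Their later work [4] treats more general objectives with a different performance indicator.

Closest in method are the error bounds of Tanabe, Fukuda, and Yamashita [8]. They study the merit function $\sup_y\min_k\{f_k(x)-f_k(y)\}$ and its regularizations, and they bound the distance to the efficient set by passing to a strongly convex weighted sum. This merit function is $O(t)$ on $\mathcal E_m$, so that approach leads to the order $\sqrt t$. We use the same passage to a weighted sum.

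Several other ingredients are also known. The weighted-sum description of $\mathcal E$ is classical [1,9]. Equalizing the improvements in the objectives is the idea behind the scalarization of Pascoletti and Serafini [6]. An estimate similar to our (5) appears in the proof of [7, Lemma 1]. The far-away sample point in §4 is placed as in the example of [3, §4.3].

Our contribution is to equalize the improvements in the *square roots* of the normalized objectives. These are 1-Lipschitz, and working with them gives the exact constant in a few lines, for spherical and ellipsoidal level sets together. A projected grid then shows sharpness in every dimension $q\ge2$, under the conditions of Theorem 1 Part 2. No result of the cited papers is used in the proofs.

### 1.3 Notation and Terminology

The norm $\|\cdot\|$ is Euclidean, and $B(\mathcal A,t)$ is the set of points within distance $t$ of a compact set $\mathcal A$. We put

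$$\operatorname{dist}(\mathcal A,\mathcal B)=\sup_{x\in\mathcal A}\inf_{y\in\mathcal B}\|x-y\|,\qquad \mathbb H(\mathcal A,\mathcal B)=\max\{\operatorname{dist}(\mathcal A,\mathcal B),\operatorname{dist}(\mathcal B,\mathcal A)\}.$$

A point $y$ *weakly dominates* $x$ if $f_k(y)\le f_k(x)$ for $k=1,2$. It *dominates* $x$ if, in addition, one of the inequalities is strict. The efficient points of a set are those that no point of the set dominates.

### 1.4 Standing Assumptions and Preliminaries

**Assumption 1**

1. *For $k=1,2$, $f_k(x)=\frac12(x-x_k^*)^\intercal H_k(x-x_k^*)+b_k$ with $H_k$ symmetric positive definite, and $\ell:=\|x_1^*-x_2^*\|>0$.*
2. *The set $\mathcal X\subset\mathbb R^q$, $q\ge2$, is compact and convex, and $\mathcal E\subset\operatorname{int}(\mathcal X)$.*

These are the first two assumptions of [3]. The third, $B(\mathcal E,t)\subset\mathcal X$, is not needed.

Let $\lambda_k$ be the largest eigenvalue of $H_k$, let $\kappa^*$ be the larger of the two condition numbers, and let $c=(x_1^*+x_2^*)/2$. The eigenvalues of $M_k:=H_k/\lambda_k$ lie in $[1/\kappa^*,1]$. Define

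$$r_k(x):=\|M_k^{1/2}(x-x_k^*)\|.$$

Since $f_k=b_k+\frac12\lambda_kr_k^2$, dominance can be read from $(r_1,r_2)$ in place of $(f_1,f_2)$. The triangle inequality gives

$$|r_k(x)-r_k(y)|\le\|x-y\|. \tag{1}$$

For $\beta\in[0,1]$, put $(w_1,w_2)=(\beta,1-\beta)$ and $F_\beta=w_1r_1^2+w_2r_2^2$. This quadratic has the unique minimizer

$$z(\beta)=(w_1M_1+w_2M_2)^{-1}(w_1M_1x_1^*+w_2M_2x_2^*),$$

which moves continuously from $z(0)=x_2^*$ to $z(1)=x_1^*$. With $z=z(\beta)$, completing the square gives $F_\beta(x)-F_\beta(z)=(x-z)^\intercal(w_1M_1+w_2M_2)(x-z)$. Hence

$$\|x-z\|^2/\kappa^*\le F_\beta(x)-F_\beta(z)\le\|x-z\|^2\qquad\text{for all }x\in\mathbb R^q. \tag{2}$$

The first lemma chooses the point of this curve with which a given $x$ should be compared.

**Lemma 1** *For every $x\in\mathbb R^q$ there is $\beta\in[0,1]$ such that the differences $d_k=r_k(x)-r_k(z(\beta))$ satisfy $d_k=\min\{d_1,d_2\}$ whenever $w_k>0$.*

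*Proof* If $d_2\le d_1$ at $\beta=0$, take $\beta=0$. If $d_1\le d_2$ at $\beta=1$, take $\beta=1$. Otherwise the continuous function $d_1-d_2$ changes sign on $[0,1]$, and we take one of its zeros. ∎

The second lemma is the standard description of $\mathcal E$, proved here for completeness.

**Lemma 2** *Under Assumption 1, $\mathcal E=\{z(\beta):\beta\in[0,1]\}$.*

*Proof* The minimizer of $F_\beta$ over $\mathcal X$ is unique, hence efficient. It is therefore interior to $\mathcal X$, and so equals $z(\beta)$.

Conversely, let $x\in\mathcal E$ and take $\beta$ from Lemma 1. The feasible point $z(\beta)$ does not dominate $x$, so $\min\{d_1,d_2\}\le0$. Thus $F_\beta(x)\le F_\beta(z(\beta))$, which forces $x=z(\beta)$. ∎

## 2 The Main Result

We state the theorem, relate it to that of [3], and outline its proof.

### 2.1 Statement of the Theorem and Corollaries

**Theorem 1** *Let Assumption 1 hold, let $t>0$, and put $\rho:=\sqrt{\kappa^*(t\ell+t^2)}$.*

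1. *Every sample of dispersion $t$ satisfies $\operatorname{dist}(\mathcal E,\mathcal E_m)\le t\sqrt{\kappa^*}$ and $\operatorname{dist}(\mathcal E_m,\mathcal E)\le\rho$. In particular,*

$$\mathbb H(\mathcal E,\mathcal E_m)\le\sqrt{\kappa^*(t\ell+t^2)}.$$

2. *The supremum of $\mathbb H(\mathcal E,\mathcal E_m)$ over samples of dispersion exactly $t$ equals $\rho$ if both of the following hold:*

   (a) *$M_1=M_2$ and $M_1(x_1^*-x_2^*)=x_1^*-x_2^*$, which is automatic when $\kappa^*=1$;*

   (b) *$\mathcal X$ contains the lens $\mathcal L_t:=\{y\in\mathbb R^q:\ r_k(y)\le\ell/2+t,\ k=1,2\}$.*

Part 1 contains both upper bounds of [3, Theorem 1]: $\sqrt{t\ell+t^2}$ for $\kappa^*=1$, and $O(\sqrt t)$ for every $\kappa^*$. Part 2 with $\kappa^*=1$ is the least-upper-bound assertion of that theorem.

That assertion is stated in [3] without condition (b), and is established there by an example in which $\mathcal X$ is a square in the plane. Some such condition is necessary, because the assertion fails for narrow feasible sets. In §4.2 we show this, and we show that under (a), condition (b) holds for all small $t$.

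The first corollary strengthens the $O(\sqrt t)$ rate of [3, Corollary 1]. It is proved in §3.3.

**Corollary 1** *Under Assumption 1, with $\delta:=t\sqrt{\kappa^*}$, every sample of dispersion $t$ satisfies*

$$\mathbb H(\mathcal P,\mathcal P_m)\le\sqrt{\lambda_1^2+\lambda_2^2}\,\big(\ell\delta+\delta^2/2\big)=O(t)\quad\text{as }t\to0.$$

The second removes $\ell$ from the bound. For $\kappa^*=1$ it is [3, Corollary 2].

**Corollary 2** *Under Assumption 1, every sample of dispersion $t$ satisfies $\mathbb H(\mathcal E,\mathcal E_m)\le t\sqrt{\kappa^*(2m^*\sqrt{\kappa^*}+1)}$, where $m^*=|\mathcal E_m|$.*

*Proof* By Theorem 1 Part 1, $m^*$ balls of radius $t\sqrt{\kappa^*}$ cover $\mathcal E$, which is a curve joining $x_1^*$ to $x_2^*$. Projecting onto the line through these two points gives $\ell\le2m^*t\sqrt{\kappa^*}$. Substitute this into $\rho$. ∎

### 2.2 Overview of the Proof Technique and Paper Organization

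Every efficient point $z$ has a sample point within distance $t$. By (1), $z$ therefore cannot improve on a point $x\in\mathcal E_m$ by more than $t$ in both $r_1$ and $r_2$. For the $z$ supplied by Lemma 1, this bounds $F_\beta(x)-F_\beta(z)$, and (2) turns that bound into a distance. The details are in §3.

In §4 we prove Part 2 by placing one sample point near the rim of $\mathcal L_t$, between two layers of a grid. Concluding remarks are in §5.

## 3 Proof Part 1: The Upper Bounds

Throughout this section, $\mathcal X_m$ is a sample of dispersion $t$.

### 3.1 The Distance from $\mathcal E_m$ to $\mathcal E$

Let $x\in\mathcal E_m$, take $\beta$ from Lemma 1, and put $z=z(\beta)\in\mathcal E$. Choose $y\in\mathcal X_m$ with $\|y-z\|\le t$. Since $y$ does not dominate $x$, some index $j$ has $r_j(x)\le r_j(y)$, and $r_j(y)\le r_j(z)+t$ by (1). Thus $\min\{d_1,d_2\}\le t$, and Lemma 1 gives

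$$r_k(x)\le r_k(z)+t\qquad\text{whenever }w_k>0. \tag{3}$$

Square (3), multiply by $w_k$, and add. By (2),

$$\|x-z\|^2/\kappa^*\le F_\beta(x)-F_\beta(z)\le2t\big(w_1r_1(z)+w_2r_2(z)\big)+t^2. \tag{4}$$

The square function is convex, $z$ minimizes $F_\beta$, and $r_k(c)\le\ell/2$ by (1). Hence

$$\big(w_1r_1(z)+w_2r_2(z)\big)^2\le F_\beta(z)\le F_\beta(c)\le(\ell/2)^2. \tag{5}$$

Together, (4) and (5) give $\|x-z\|^2\le\kappa^*(t\ell+t^2)=\rho^2$.

### 3.2 The Distance from $\mathcal E$ to $\mathcal E_m$

Let $z\in\mathcal E$, and write $z=z(\beta)$ by Lemma 2. Choose $y\in\mathcal X_m$ with $\|y-z\|\le t$. Because the sample is finite, some $x\in\mathcal E_m$ weakly dominates $y$. The two sides of (2) give

$$\|x-z\|^2/\kappa^*\le F_\beta(x)-F_\beta(z)\le F_\beta(y)-F_\beta(z)\le t^2.$$

Hence $\|x-z\|\le t\sqrt{\kappa^*}\le\rho$. This proves Theorem 1 Part 1. ∎

### 3.3 The Objective Space

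To prove Corollary 1, we first check that every pair $(x,z)$ produced in §3.1 or §3.2 satisfies

$$|r_k(x)-r_k(z)|\le\delta,\qquad k=1,2. \tag{6}$$

For the pairs of §3.2, this follows from $\|x-z\|\le\delta$ and (1). For the pairs of §3.1 there are two cases.

- If $0<\beta<1$, then $d_1=d_2\le t$. The common value is nonnegative, because $x$ does not dominate $z$.
- If $\beta\in\{0,1\}$, then $z=x_k^*$ for the index with $w_k=1$, and (3) reads $r_k(x)\le t$. Thus $\|x-z\|\le\sqrt{\kappa^*}\,r_k(x)\le\delta$, and (1) applies again.

Next, every $z\in\mathcal E$ has $r_k(z)\le\ell$, since otherwise the minimizer of the other objective would dominate $z$. With (6), this gives

$$|f_k(x)-f_k(z)|=\tfrac12\lambda_k\,|r_k(x)-r_k(z)|\,\big(r_k(x)+r_k(z)\big)\le\tfrac12\lambda_k\,\delta(2\ell+\delta).$$

Each point of $\mathcal E_m$ and each point of $\mathcal E$ occurs in one of the pairs, so Corollary 1 follows. ∎

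## 4 Proof Part 2: The Least Upper Bound

### 4.1 A Sample That Approaches the Bound

Assume (a) and (b), and fix $h\in(t,\rho)$. By Part 1, it suffices to find a sample of dispersion exactly $t$ with $\mathbb H(\mathcal E,\mathcal E_m)\ge h$.

By (a), we can choose orthonormal coordinates with origin $c$ in which the minimizers are $\pm(\ell/2)e_1$ and $M_1=M_2$ is diagonal, with first two entries $1$ and $1/\kappa^*$. Here $e_1,\dots,e_q$ are the coordinate vectors. By Lemma 2, $\mathcal E$ is the segment between the minimizers. The function $r:=\max\{r_1,r_2\}$ satisfies

$$\ell/2+|y_1|\le r(y)\le\ell/2+\|y\|, \tag{7}$$

where $y_1$ is the first coordinate of $y$.

*The construction.* The point $p=he_2$ is at distance $h$ from $\mathcal E$. Since $h<\rho$,

$$r_1(p)=r_2(p)=\sqrt{\ell^2/4+h^2/\kappa^*}<\ell/2+t,$$

so $p\in\mathcal X$ by (b). Choose $a_1$ with $r(p)-\ell/2<a_1<t$, and then choose $a_2,\dots,a_q>0$ with $a_1^2+\dots+a_q^2=t^2$. Every point of $\mathbb R^q$ is within distance $t$ of the grid

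$$\mathcal G=\{(n_1a_1,\dots,n_qa_q):\ n_1,\dots,n_q\text{ odd integers}\}.$$

Let $\Pi$ be the nearest-point projection onto $\mathcal X$, and take the finite sample

$$\mathcal X_m=\{p\}\cup\Pi\big(\mathcal G\cap B(\mathcal X,t)\big).$$

We claim that every sample point $y\ne p$ satisfies

$$\|y\|\ge t\quad\text{and}\quad r(y)>r(p). \tag{8}$$

Such a point lies either in $\mathcal G$ or on the boundary of $\mathcal X$. In the first case, $\|y\|\ge t$ and $|y_1|\ge a_1$, so (7) gives $r(y)\ge\ell/2+a_1>r(p)$. In the second case, $r(y)\ge\ell/2+t>r(p)$, because the open set $\{r<\ell/2+t\}$ is contained in $\mathcal X$. Then (7) gives $\|y\|\ge t$.

*The dispersion is $t$.* Each $x\in\mathcal X$ is within $t$ of some $g\in\mathcal G$. Projection onto a closed convex set is nonexpansive, so $x$ is also within $t$ of the sample point $\Pi g$. On the other hand, (8) and $\|p\|>t$ show that no sample point is closer than $t$ to the feasible point $c=0$.

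*The point $p$ is in $\mathcal E_m$.* Since $r_1(p)=r_2(p)=r(p)$, (8) shows that every other sample point is worse than $p$ in at least one objective.

Thus $\mathbb H(\mathcal E,\mathcal E_m)\ge h$, which proves Theorem 1 Part 2. ∎

### 4.2 On Conditions (a) and (b)

*Under (a), condition (b) holds for all small $t$.* In the coordinates of §4.1,

$$r_1(y)^2+r_2(y)^2=2y^\intercal M_1y+\ell^2/2.$$

Each $y\in\mathcal L_t$ therefore has $\|y\|^2/\kappa^*\le y^\intercal M_1y\le t\ell+t^2$. So $\mathcal L_t$ lies in the ball of radius $\rho$ about $c$, and $c\in\mathcal E\subset\operatorname{int}(\mathcal X)$.

*The conditions can be met for every $q\ge2$, $\ell>0$, $t>0$, and $\kappa^*\ge1$.* Take $H_1=H_2=\operatorname{diag}(1,1/\kappa^*,\dots,1/\kappa^*)$ and minimizers $\pm(\ell/2)e_1$. The points $z(\beta)$ form the segment $\mathcal S$ between the minimizers. The second half of the proof of Lemma 2 uses only that these points are feasible. It shows that $\mathcal E\subset\mathcal S$ for any compact convex $\mathcal X$ whose interior contains $\mathcal S$, so Assumption 1 holds for every such $\mathcal X$. A large ball also satisfies (b).

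*Condition (b) cannot be dropped.* In the same example, take $\kappa^*=1$ and $\mathcal X=B(\mathcal S,t')$ with $t<t'<\rho$. Then $\mathcal E=\mathcal S$, and all the assumptions of [3] hold, including $B(\mathcal E,t)\subset\mathcal X$. Every feasible point is within $t'$ of $\mathcal E$, and §3.2 gives $\operatorname{dist}(\mathcal E,\mathcal E_m)\le t$. Hence $\mathbb H(\mathcal E,\mathcal E_m)\le t'<\rho$ for every sample of dispersion $t$.

## 5 Concluding Remarks

Under Assumption 1, comparing the square roots of the normalized objectives along the efficient curve gives $\mathbb H(\mathcal E,\mathcal E_m)\le\sqrt{\kappa^*(t\ell+t^2)}$. No smaller function of $q$, $\ell$, $t$, and $\kappa^*$ is a valid bound for all such problems, although a particular problem that violates (a) or (b) may admit a smaller one. The square-root rate belongs to the decision space only: in the objective space, the Hausdorff distance is $O(t)$.
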